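# How Many Exponents Does $p$-norm Multi Kernel Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

*In $p$-norm Multi Kernel Learning the exponent $p\in(1,2]$ is meant to set the sparsity of the solution, and it is chosen from a short hand-made list. We determine how far this practice can be improved in the worst case.*

*For $F$ kernels we prove that 1) a fixed list of $O(\log F/\sqrt\epsilon)$ exponents yields a $(1+\epsilon)$-optimal solution for every $p$, and for small $\epsilon$ this order cannot be improved, even by linear combinations of freely chosen classifiers; 2) for large $F$ and $1/F\le\epsilon\le1/8$, the largest possible number of $\epsilon$-separated normalized solutions is $\Theta(\log F/\epsilon^2)$; 3) the solution can alternate between sparse and dense $\Theta(\log F)$ times; 4) with a constant number of kernels, the kernel shares can follow a plane-filling curve to any given accuracy. The upper bounds hold for every continuous nonnegative convex loss. The lower bounds use the hinge loss, separable training sets and small regularization.*

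## 1. Introduction

Multi Kernel Learning (MKL) builds one classifier from $F$ cues. Orabona, Jie and Caputo [1] regularize it with a $(2,p)$ group norm, and present $p$ as a way to choose how sparse the combination is. An equivalent family was studied by Kloft et al. [2]. The OBSCURE algorithm of [1] has a guarantee for each fixed $p$, but the exponent itself is picked from $\{1.01,1.05,1.10,1.25,1.50,1.75,2\}$.

This leaves three questions open. How long must such a list be? How many different solutions can lie between its entries? Does lowering $p$ make the solution sparser?

We answer each with bounds that match up to absolute constants. The lower bounds share one construction, in which a group of redundant cues creates slack in the margin constraints. That slack is then used to move the solution in prescribed directions.

### 1.1. Paths and Grids

Earlier work concentrates on the path traced as the regularization weight $\lambda$ varies, which was computed for MKL in [3]. Such paths can have exponentially many pieces [4, 5], while $O(1/\sqrt\epsilon)$ solutions approximate the objective [5, 6, 7]. These approximation results use an objective that is affine or concave in the parameter. A norm is instead log-convex in $1/p$, and the dependence on $F$ has no counterpart there.

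The closest work on varying $p$ concerns small sets of solutions that approximate all $L_p$ objectives. Comparing neighboring norms gives sets of size $O(\log F/\epsilon)$ [8], and logarithmic size can be necessary for constant-factor approximation [9]. For the MKL objective we show that the true order is $\log F/\sqrt\epsilon$. We know of no earlier bound on the number of distinct solutions along the path in $p$.

Several tools come from elsewhere:

- Bounding the error between grid points by a duality gap follows [5, 7].
- Lemma 1 is a form of the revealed-preference construction for homothetic utilities [10].
- The sharp version of our variance bound is in [11].
- The proof of Lemma 4 uses the refined Young inequality of [12].
- The way we sum that lemma resembles the analysis of cooling schedules in [13].
- The appearance of entropy as $p\to1$ is classical [14].

Section 2 introduces the setting and the construction. Section 3 gives the matching bounds, and Section 4 gives two examples. The longer proofs are in the Appendix.

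## 2. $p$-norm Multi Kernel Learning

### 2.1. Definitions

**Notations.** A classifier is $w=[w^1,\dots,w^F]$, where $F\ge2$ and each block lies in a Hilbert space. Its group norm is $\|w\|_{2,p}=(\sum_j\|w^j\|^p)^{1/p}$, and an unmarked norm is the Hilbert norm. We write
$$t=1/q=1-1/p,\qquad \Lambda=1+\ln F .$$
Entropy $H$ and divergence $\mathrm{KL}$ use natural logarithms. The divergence between Bernoulli distributions is $\mathrm{kl}$, and it satisfies $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$. The letters $c,C$ denote positive absolute constants.

**Objective.** Given $\lambda>0$ and a continuous convex loss $L\ge0$, let
$$f_p(w)=\frac\lambda2\|w\|_{2,p}^2+L(w). \tag{1}$$
We call $w$ *$\epsilon$-optimal for $p$* if $f_p(w)\le(1+\epsilon)\inf f_p$. For $p\in(1,2]$ the minimizer $w_p$ is unique. If it is zero for one exponent then it is zero for all, and we exclude this case.

**Training sets.** Our lower bounds use $L(w)=\frac1N\sum_{i=1}^N|1-w\cdot z_i|_+$ with $\|z_i^j\|\le1$. This is the binary hinge loss with the labels absorbed into the features. It is also the multiclass loss of [1] when the joint feature map equals $z_i$ at the correct label and zero at the others.

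**Kernel shares.** For $w\neq0$ put $r=\|w\|_{2,p}$ and $\pi_j=\|w^j\|^p/r^p$. The probability vector $\pi$ gives each kernel's share of the regularizer. At $p=1$ it is the usual vector of kernel weights. Let $h^j$ be the unit direction of $w^j$, chosen arbitrarily if $w^j=0$, and define
$$u^j=\pi_j^{1-t}h^j,\qquad g^j=\pi_j^{t}h^j,\qquad \psi^j=\sqrt{\pi_j}\,h^j. \tag{2}$$
Then $w=ru$ and $\|u\|_{2,p}=\|g\|_{2,q}=g\cdot u=1$. The gradient of $\frac12\|w\|_{2,p}^2$ is $rg$, so $w=w_p$ exactly when
$$-\lambda rg\in\partial L(w). \tag{3}$$

We call the unit vector $\psi_p$ obtained from $w_p$ the *normalized solution*. Together with $p$, it determines $w_p$ up to scale. By Cauchy–Schwarz, $\|\pi-\pi'\|_1\le2\|\psi-\psi'\|$.

### 2.2. Training sets with prescribed solutions

**Lemma 1.** *For $k=1,\dots,N$, choose $t_k\in(0,\frac12]$, shares $\pi_k$ and unit directions $h_k^j$, and define $u_k,g_k$ by (2). Suppose that positive numbers $r_k$ satisfy*
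$$r_k\,(g_l\cdot u_k)\ge r_l\qquad\text{for all }k\ne l. \tag{4}$$
*Then there is a separable training set of $N$ examples on which, for all sufficiently small $\lambda$, each $w_{p_k}$ is a positive multiple of $u_k$ and has zero loss.*

***Proof.*** Scale so that $\min_kr_k=1$, and set $z_l=g_l/r_l$. By (4), $r_ku_k$ has margin at least one on every example, and its margin on $z_k$ is exactly one. Hence $-\alpha z_k/N\in\partial L(r_ku_k)$ for every $\alpha\in[0,1]$. The choice $\alpha=\lambda Nr_k^2$ gives (3) whenever $\lambda\le1/(N\max_kr_k^2)$. ∎

In this case we say that the solutions are *realized*. Unless directions are specified, every cue is one-dimensional and $h_k^j=1$. Extra cues can always be added with zero features.

For positive probability vectors define
$$D(\pi,\pi')=\sum_j(\pi_j-\pi'_j)\ln\pi'_j=H(\pi')-H(\pi)-\mathrm{KL}(\pi\|\pi').$$
This quantity is additive over product distributions.

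**Lemma 2.** *Positive share vectors $\pi_k$ are realized at $t_k\in(0,\frac12]$ if there are numbers $\Phi_k$ with*
$$\Phi_k-\Phi_l+t_lD(\pi_k,\pi_l)\ge0\qquad\text{for all }k\ne l. \tag{5}$$

***Proof.*** Jensen's inequality under $\pi_k$ gives
$$\ln\sum_j\pi_{l,j}^{t_l}\pi_{k,j}^{1-t_k}\ \ge\ t_kH(\pi_k)-t_lH(\pi_l)+t_lD(\pi_k,\pi_l). \tag{6}$$
So (4) holds with $\ln r_k=\Phi_k-t_kH(\pi_k)$. ∎

We use two sources of slack, both with $n\ge3$.

**Fixed reservoir.** Let $\rho$ be the distribution on $n$ points with mass $\frac12$ on the first and equal masses on the rest. Put $\sigma=\frac12\ln(n-1)$. Under $\rho$, the variable $\ln\rho_j+H(\rho)$ equals $\pm\sigma$ with equal probabilities. Therefore
$$\sum_j\rho_j^{1+x}=e^{-xH(\rho)}\cosh(\sigma x). \tag{7}$$

**Draining reservoir.** For $y\in[\frac14,\frac12]$ let $\nu(y)=(1-y,y/n,\dots,y/n)$, a distribution on $n+1$ points, and let $E(y)=H(\nu(y))$. Then
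$$E'(y)=\ln\frac{n(1-y)}y\in[\ln n,\,2\ln n],\qquad D(\nu(y),\nu(y'))=(y'-y)E'(y'). \tag{8}$$

## 3. The Complexity of the Path

We start with the number of exponents needed to approximate the objective.

**Theorem 1.** *Let $0<\epsilon\le1$, $K=\lceil4\Lambda/\sqrt\epsilon\,\rceil$, and*
$$p_i=\frac{2K^2}{2K^2-i^2},\qquad i=1,\dots,K.$$
*For every problem (1) and every $p\in[1,2]$, the solution at the smallest $p_i\ge p$ is $\epsilon$-optimal for $p$.*

***Proof.*** *See Appendix A.*

The grid depends on neither the data nor $\lambda$. With $K=7$ the formula gives $1.01, 1.04, 1.10, 1.20, 1.34, 1.58, 2$, which is close to the list in [1]. Our constants are too large to give a useful guarantee for seven points.

One might hope to do better by adapting the grid to the data, or by combining trained models in a second linear layer. Neither changes the order.

**Theorem 2.** *Let $F\ge3$ and $0<\epsilon\le1/144$. There is a separable training set with the following property for all sufficiently small $\lambda$. Any linear space of classifiers that contains an $\epsilon$-optimal point for every $p\in[\frac43,2]$ has dimension at least*
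$$\frac23\left\lfloor\frac{\ln(F-1)}{96\sqrt\epsilon}\right\rfloor .$$

***Proof.*** *See Appendix A.*

Near $p=1$, distant solutions can have almost equal objective values, so we count the solutions separately. Let $P(F,Q,\epsilon)$ be the largest number of exponents with $2\le q\le Q$ whose normalized solutions are pairwise at distance at least $\epsilon$, over all problems (1). The value $Q=\infty$ stands for the whole range $p\in(1,2]$.

**Theorem 3.** *For every problem (1) and every increasing sequence of exponents in $(1,2]$,*
$$\sum_i\|\psi_{p_{i+1}}-\psi_{p_i}\|^2\le C\ln F. \tag{9}$$
*Moreover, for $F$ above an absolute constant, $1/F\le\epsilon\le1/8$ and $4\le Q\le\infty$,*
$$P(F,Q,\epsilon)=\Theta\!\left(\frac{\ln F}{\epsilon}+\min\left\{\frac{\sqrt{\ln F\,\ln Q}}{\epsilon},\ \frac{\ln F}{\epsilon^2}\right\}\right). \tag{10}$$
*The lower bound is attained on separable training sets, by share vectors at pairwise $\ell_1$ distance at least $2\epsilon$.*

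***Proof.*** *See Appendix B.*

Away from $p=1$ the count is that of a curve of length $\ln F$. As $p$ approaches one, it can become that of a surface. Each upper bound rests on a comparison between two exponents, which we state next.

### 3.1. Changing the exponent

The vectors $u$ and $g$ attain equality in Hölder's inequality. When the exponent changes, their norms move in opposite directions, and the first-order terms cancel.

**Lemma 3.** *Let $u',g'$ be given by (2) at $t'\in(0,\frac12]$. For every $p\in[1,2]$,*
$$\|u'\|_{2,p}\,\|g'\|_{2,q}\le\exp\big(\Lambda^2\,\mathrm{kl}(t\|t')\big).$$

***Proof.*** *See Appendix A.*

### 3.2. Movement of the solution

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $G(t)=H(\pi)+C_0\Lambda^2t$, where $\pi$ is the share vector of $w_p$. If $0<t<t'\le\frac12$ and $t'-t\le1/(4\Lambda)$, then*
$$\|\psi_p-\psi_{p'}\|^2\le4\,\frac{t'-t}{t'}\,\big(G(t')-G(t)\big).$$
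*In particular, $G$ is nondecreasing.*

***Proof.*** *See Appendix B.*

So lowering $p$ does lower the entropy of the shares, up to a drift of order $\Lambda^2$ per unit of $1/p$. The next section shows that this drift can outweigh the decrease.

## 4. Examples

### 4.1. Arbitrary sparsity patterns

**Theorem 4.** *Let $0<\eta<1$, and let $p_1,\dots,p_N\in(1,2]$ have reciprocals at least $\Delta>0$ apart. Suppose that $\ln(n-1)\ge\ln(4/\eta^3)/\Delta$ and $F>n$. Choose any nonnegative vectors $\mu_1,\dots,\mu_N\in\mathbb R^{F-n}$, each with sum at most $1-\eta$. There is a separable training set of $N$ examples on which, for all sufficiently small $\lambda$, the shares of the first $F-n$ kernels at $p_k$ are exactly $\mu_k$.*

***Proof.*** Let $\eta_k=1-\|\mu_k\|_1\ge\eta$. Take $\pi_k=(\mu_k,\eta_k\rho)$ and $r_k=e^{-t_kH(\rho)}$. Keep only the reservoir terms in $g_l\cdot u_k$. By (7), for $k\ne l$,
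$$\frac{r_k}{r_l}\,g_l\cdot u_k\ \ge\ \eta_l^{t_l}\eta_k^{1-t_k}\cosh(\sigma\Delta)\ \ge\ \tfrac12\eta^{3/2}e^{\sigma\Delta}\ \ge\ 1 .$$
Lemma 1 applies. ∎

For a fixed list of exponents, $n$ does not depend on $F$. Take $\eta=0.01$. At each entry of the list we may then choose whether exactly $n$ blocks are nonzero, or 99% of the share is spread evenly over the other $F-n$. In particular, the solution can be dense at $p=1.01$ and sparse at $p=2$.

With $n=\lceil\sqrt F\rceil$ we obtain $\Omega(\ln F)$ such alternations. Each one moves $\psi$ by at least $0.99$, so (9) allows only $O(\ln F)$.

### 4.2. A plane-filling path

Inequality (9) has a converse, with KL divergence in place of squared distance. Define the *variation* of positive probability vectors $\mu_1,\dots,\mu_N$ as
$$V=\max_{k_1<\dots<k_s}\ \sum_i\mathrm{KL}(\mu_{k_{i+1}}\|\mu_{k_i}).$$

**Theorem 5.** *Let $\mu_1,\dots,\mu_N$ be positive distributions on $m\ge2$ points with variation $V$, and let $\ln n\ge14(V+2+\ln m)$. There are $m$ families of $n+1$ kernels, a separable training set and exponents $p_1>\dots>p_N>1$ with the following property. For all sufficiently small $\lambda$, the total shares of the families at $p_k$ are exactly $\mu_k$.*

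***Proof.*** *See Appendix C.*

**Corollary 1.** *There is an absolute constant $F$ with the following property. For every $\epsilon>0$ there is a separable training set on which, for small $\lambda$, the shares of two kernel families pass within $\epsilon$ of every point of $[\frac14,\frac13]^2$ as $p$ varies. For no fixed $F$ does the analogous statement hold with three families and a solid cube.*

***Proof.*** Hilbert's curve maps $[0,1]$ onto the square and is Hölder continuous with exponent $\frac12$ [16]. Complete its two coordinates to a distribution $\mu(a)$ on three points. All entries are at least $\frac14$, so
$$\mathrm{KL}(\mu(a)\|\mu(b))\le4\|\mu(a)-\mu(b)\|^2\le C|a-b|.$$
Every ordered sample of the curve therefore has variation at most $C$. Apply Theorem 5 to a fine enough sample.

Approximating a solid cube would require $\Omega(\epsilon^{-3})$ solutions at pairwise distance $\Omega(\epsilon)$. For small $\epsilon$ this contradicts (9). ∎

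## 5. Conclusions and Discussion

A quadratically spaced list of exponents approximates the $p$-norm MKL objective with the optimal number of classifiers, up to a constant. The solutions themselves are much less regular. Their sparsity can reverse a logarithmic number of times, and near $p=1$ they can approximate a two-dimensional region.

These are worst-case statements. The examples use many redundant cues, and the exponents in Theorem 5 approach one very quickly. The bounds count classifiers rather than training time. It remains open which natural assumptions on the kernels make sparsity monotone in $p$.

## Appendix A

**Moment bounds.** Let $\pi$ be a distribution on $F$ points, draw $J$ from $\pi$, and set $X=-\ln\pi_J\ge0$. Then $\mathbb EX=H(\pi)$, and $\Pr(X>\ln F+y)\le e^{-y}$ for $y\ge0$.

With $a=\frac12\ln F\ge\frac13$ we have $|X-a|\le a+|X-\ln F|_+$. Hence
$$\operatorname{Var}X\le a^2+2a+2\le\Lambda^2,\qquad \mathbb EX^2\le\Lambda^2+1\le2\Lambda^2. \tag{11}$$
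The same tail bound gives $\mathbb E[X^2e^{X/(2\Lambda)}]\le C\Lambda^2$. Taylor's formula then yields
$$\sum_j\pi_j^{1-x}=\mathbb Ee^{xX}\le1+xH(\pi)+Cx^2\Lambda^2\qquad\text{for }|x|\le\frac1{2\Lambda}. \tag{12}$$

**Proof of Lemma 3.** For a nonzero block vector $v$ let $N_v(s)=\ln\|v\|_{2,1/s}$, and let $\omega_s$ be the distribution proportional to $\|v^j\|^{1/s}$. Differentiation and (11) give
$$N_v'(s)=H(\omega_s),\qquad N_v''(s)=\frac{\operatorname{Var}_{\omega_s}(\ln\omega_s)}s\le\frac{\Lambda^2}s .$$
Put $\varphi(t)=N_{u'}(1-t)+N_{g'}(t)$. At $t=t'$ both norms equal one and both distributions equal $\pi'$, so $\varphi(t')=\varphi'(t')=0$. Also
$$\varphi''(t)\le\frac{\Lambda^2}{t(1-t)}=\Lambda^2\,\partial_t^2\,\mathrm{kl}(t\|t').$$
Integrate twice from $t'$. The case $t=0$ follows by continuity. ∎

**Proof of Theorem 1.** Let $p'=p_i$ be the chosen exponent, so that $t'=i^2/(2K^2)$. Then
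$$0\le t'-t\le i/K^2\le1/K,\qquad \mathrm{kl}(t\|t')\le4/K^2 .$$
Write $w'=w_{p'}=r'u'$, $a=\|u'\|_{2,p}$ and $b=\|g'\|_{2,q}$. By (3) and Hölder's inequality, every $w$ satisfies
$$f_p(w)\ge\frac\lambda2\|w\|_{2,p}^2+L(w')-\lambda r'g'\cdot(w-w')\ge L(w')+\lambda r'^2-\frac\lambda2r'^2b^2 .$$
Since $p\le p'$ and $L\ge0$, we also have $\inf f_p\ge f_{p'}(w')\ge\lambda r'^2/2$. Therefore
$$f_p(w')-\inf f_p\le\frac{\lambda r'^2}2(a^2+b^2-2)\le(a^2+b^2-2)\inf f_p .$$

Let $x=\Lambda/K\le\sqrt\epsilon/4$. Comparison of norms gives $e^{-x}\le b\le1\le a\le e^x$, and Lemma 3 gives $ab\le e^{4x^2}$. Hence
$$a^2+b^2-2=(a-b)^2+2(ab-1)\le4\sinh^2x+2(e^{4x^2}-1)\le15x^2\le\epsilon .\qquad∎$$

**Proof of Theorem 2.** Use the fixed reservoir with $n=F$. Let $N=\lfloor\sigma/(48\sqrt\epsilon)\rfloor$, which we may assume is positive. Set $\gamma=1/\cosh(12\sqrt\epsilon)$. Since $1-1/\cosh x\ge x^2/3$ on $[0,1]$, we have $1-\gamma\ge48\epsilon$.

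Each cue lives in $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$. For $k=1,\dots,N$ take
$$t_k=\frac14+\frac k{4N},\qquad\pi_k=\rho,\qquad h_k^j=\sqrt\gamma\,e_0+\sqrt{1-\gamma}\,e_k,\qquad r_k=e^{-t_kH(\rho)} .$$
For $k\ne l$ we have $\sigma|t_k-t_l|\ge12\sqrt\epsilon$. By (7),
$$\frac{r_k}{r_l}\,g_l\cdot u_k=\gamma\cosh\big(\sigma(t_k-t_l)\big)\ge1 .$$
Lemma 1 realizes these solutions with zero loss. After its rescaling of the $r_k$, we have $\inf f_{p_k}=\lambda r_k^2/2$.

The function $\frac12\|\cdot\|_{2,p}^2$ is $1/q$-strongly convex with respect to $\|\cdot\|_{2,p}$ [15]. So any $w$ that is $\epsilon$-optimal for $p_k$ satisfies
$$\|w/r_k-u_k\|_{2,p_k}^2\le q_k\epsilon\le4\epsilon .$$

Let $T$ extract the coordinates $1,\dots,N$ of the first block. Then $Tu_k$ is a multiple of $e_k$, with squared norm at least $(1-\gamma)/4\ge12\epsilon$. Suppose that a linear space $W$ contains an $\epsilon$-optimal point for each $p_k$. Then every $e_k$ has squared distance at most $\frac13$ from $TW$. If $\Pi$ is the orthogonal projection onto $TW$, we get
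$$\dim W\ge\operatorname{tr}\Pi=\sum_k\|\Pi e_k\|^2\ge2N/3.\qquad∎$$

## Appendix B

**Proof of Lemma 4.** Primes refer to the solution at $t'$. By (3) and monotonicity of $\partial L$, we have $(rg-r'g')\cdot(ru-r'u')\le0$. Hence
$$g\cdot u'+g'\cdot u\ge\frac{r^2+r'^2}{rr'}\ge2. \tag{13}$$
Put $\Delta=t'-t$, $x=\Delta/(1-t)$ and $x'=\Delta/(1-t')$. Both $x$ and $x'$ are at most $2\Delta\le1/(2\Lambda)$.

For the first term of (13), the weighted AM–GM inequality and (12) give
$$g\cdot u'\le\sum_j\pi_j^t\big(\pi_j'^{\,1-x}\big)^{1-t}\le t+(1-t)\sum_j\pi_j'^{\,1-x}\le1+\Delta H(\pi')+C\Delta^2\Lambda^2 .$$

For the second term, fix $j$ and write $a=\pi'_j$, $b=\pi_j^{1+x'}$ and $\beta=|h^j\cdot h'^j|_+$. The contribution of block $j$ is at most $\beta a^{t'}b^{1-t'}$. Applying AM–GM to $(\sqrt{ab})^{2t'}b^{1-2t'}$ gives
$$\beta a^{t'}b^{1-t'}\le2t'\beta\sqrt{ab}+(1-2t')b=t'a+(1-t')b-t'\big(a+b-2\beta\sqrt{ab}\big).$$
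The last bracket is at least $\frac12\|\sqrt a\,h'^j-\sqrt b\,h^j\|^2$. Define $\tilde\psi^j=\pi_j^{(1+x')/2}h^j$. Summing over $j$ and using (12),
$$g'\cdot u\le1-\Delta H(\pi)+C\Delta^2\Lambda^2-\frac{t'}2\|\psi'-\tilde\psi\|^2 .$$

Substituting both bounds into (13) gives
$$t'\|\psi'-\tilde\psi\|^2\le2\Delta\big(H(\pi')-H(\pi)\big)+C\Delta^2\Lambda^2 .$$
By (11), $\|\psi-\tilde\psi\|^2=\mathbb E(1-e^{-x'X/2})^2\le2\Delta^2\Lambda^2$. The claim follows from $\|\psi-\psi'\|^2\le2\|\psi'-\tilde\psi\|^2+2\|\psi-\tilde\psi\|^2$. ∎

**Proof of Theorem 3, upper bounds.** Sort the exponents. For a step $t<t'$ between consecutive ones, let $d\le2$ be the distance between the normalized solutions. Put $\Delta=t'-t$ and $\Gamma=G(t')-G(t)\ge0$. Note that $0\le G(s)\le\Lambda+C_0\Lambda^2s$.

At most $2\Lambda$ steps have $\Delta>1/(4\Lambda)$, and at most one has $t<1/\Lambda<t'$. These contribute $O(\Lambda)$ to both $\sum d$ and $\sum d^2$. Every other step satisfies $d^2\le4\Gamma\Delta/t'$ by Lemma 4.

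*Steps with $t'\le1/\Lambda$.* Here $\sum\Gamma\le C\Lambda$. Also $\Delta/t'\le\min\{1,\ln(t'/t)\}$. Hence $\sum d^2\le C\Lambda$, and Cauchy–Schwarz gives $\sum d\le C\sqrt{\Lambda\ln Q}$.

*Steps with $t\ge1/\Lambda$.* In this range $G(s)\le C\Lambda^2s$. Write $1/\sqrt{t'}=\sqrt2+\frac12\int_{t'}^{1/2}s^{-3/2}ds$. Since $G$ is nondecreasing,
$$\sum\frac\Gamma{\sqrt{t'}}\le\sqrt2\,G(\tfrac12)+\frac12\int_{1/\Lambda}^{1/2}G(s)s^{-3/2}ds\le C\Lambda^2 .$$
Also $\sum\Delta/\sqrt{t'}\le\int_0^{1/2}s^{-1/2}ds=\sqrt2$. Cauchy–Schwarz gives $\sum d\le C\Lambda$, and therefore $\sum d^2\le2C\Lambda$.

Adding the three groups proves (9). If every $d\ge\epsilon$, the number of steps in a group is at most $\min\{\sum d/\epsilon,\sum d^2/\epsilon^2\}$. This proves the upper bound in (10). ∎

**Proof of Theorem 3, lower bound.** Let $m=\lceil24\ln F\rceil$ and $n=\lceil\sqrt F\rceil$. For large $F$ we have $2m(n+1)\le F$.

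By Hoeffding's inequality and greedy selection, there are at least $e^{m/8}\ge F^3$ vectors $\xi_k\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$. Define distributions on $2m$ points by
$$\mu_k=\frac1{2m}\,(\mathbf 1+4\epsilon\xi_k,\ \mathbf 1-4\epsilon\xi_k).$$
They all have the same entropy $H_0$. For $k\neq l$, bounding KL by $\chi^2$,
$$\|\mu_k-\mu_l\|_1\ge2\epsilon,\qquad -D(\mu_k,\mu_l)=\mathrm{KL}(\mu_k\|\mu_l)\le\kappa:=128\epsilon^2 .$$
We realize shares with marginals $\mu_1,\dots,\mu_N$ in two ways. Such shares are $2\epsilon$-separated in $\ell_1$. In both cases $N\le F^3$. Since $P\ge1$, we may assume $N\ge1$, and rounding down costs at most a factor of two.

*First term.* Take $N=\lfloor\sigma/(64\epsilon)\rfloor$ and
$$t_k=\frac14+\frac k{4N},\qquad\pi_k=\mu_k\otimes\rho,\qquad r_k=e^{-t_k(H_0+H(\rho))}.$$
The sum $g_l\cdot u_k$ factorizes. Apply (6) to the first factor and (7) to the second. For $k\ne l$,
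$$\frac{r_k}{r_l}\,g_l\cdot u_k\ge e^{-\kappa/2}\cosh(16\epsilon)\ge1,$$
because $\ln\cosh x\ge x^2/4$ on $[0,2]$. Lemma 1 gives $P\ge c\ln F/\epsilon$, using only $q\le4$. This also settles the case $Q<16$.

*Second term.* Let $Q\ge16$. Put
$$B=\frac{\ln n}{12\kappa},\qquad R=\ln\frac Q4,\qquad N=\big\lfloor\min\{B,\sqrt{BR}\}\big\rfloor,\qquad x=\min\{1,R/N\},$$
so that $N/x\le B$. Define
$$y_k=\frac12-\frac k{4N},\qquad b_k=\frac{\ln n}2\,e^{-xk},\qquad t_k=\frac{b_k}{E'(y_k)},\qquad \Phi_k=\frac{b_k}{4Nx},$$
and take $\pi_k=\mu_k\otimes\nu(y_k)$. By (8), the $t_k$ decrease and lie in $[e^{-xN}/4,\frac12]\subseteq[1/Q,\frac12]$.

Let $i=k-l\ne0$. By (8), the left side of (5) is at least
$$\frac{b_l}{4Nx}\big(e^{-xi}-1+xi\big)-t_l\kappa\ \ge\ b_l\left(\frac x{12N}-\frac\kappa{\ln n}\right)\ \ge\ 0 .$$
Here we used $e^{-xi}-1+xi\ge x^2/3$, which holds for $0<x\le1$ and every nonzero integer $i$. Lemma 2 gives $P\ge N$. Since $R\ge\frac12\ln Q$, this is the second term of (10). ∎

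## Appendix C

**Proof of Theorem 5.** Let $\Lambda_m=1+\ln m$.

*An entropy bound.* Move $\sqrt\mu$ at unit speed along the shorter great-circle arc to $\sqrt{\mu'}$. By Cauchy–Schwarz and (11), the entropy changes at rate at most $2\sqrt{\operatorname{Var}X}\le2\Lambda_m$. The arc is at most twice its chord, and the squared chord is at most the KL divergence. Thus
$$|H(\mu)-H(\mu')|\le4\Lambda_m\sqrt{\mathrm{KL}(\mu\|\mu')}. \tag{14}$$

*The shares.* Let $V_k$ be the maximum in the definition of $V$, restricted to subsequences that end at $k$. Put $v_k=V_k+k/N\in[0,V+1]$. For $l<k$ we have $v_k-v_l>\mathrm{KL}(\mu_k\|\mu_l)$.

Choose $y_k\in[\frac14,\frac12]$ such that
$$E(y_k)=E(\tfrac12)-H(\mu_k)-2v_k .$$
This is possible because $E(\frac12)-E(\frac14)\ge\frac14\ln n\ge\ln m+2(V+1)$. Set $\pi_k=\mu_k\otimes\nu(y_k)$. Its family shares are $\mu_k$.

Fix $l<k$ and write $v=v_k-v_l\le V+1$. By construction, $H(\pi_l)-H(\pi_k)=2v$. By (8) and (14), $|y_k-y_l|\le(4\Lambda_m\sqrt v+2v)/\ln n$. Therefore
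$$\mathrm{kl}(y_k\|y_l)\le\frac{16}3(y_k-y_l)^2\le\frac{32}3\cdot\frac{16\Lambda_m^2+4(V+1)}{\ln^2n}\,v\le v,$$
where the last step uses $\ln n\ge14(\Lambda_m+V+1)$. It follows that
$$D(\pi_k,\pi_l)=2v-\mathrm{KL}(\mu_k\|\mu_l)-\mathrm{kl}(y_k\|y_l)>0\qquad\text{for all }l<k .$$

*The exponents.* We may assume $N\ge2$. Let $a=\min_{l<k}D(\pi_k,\pi_l)>0$ and $b=\max_{k,l}|D(\pi_k,\pi_l)|\ge a$. Set
$$t_k=\Big(\frac a{a+b}\Big)^k\le\frac12,\qquad \Phi_k=at_k .$$
For $k>l$, the left side of (5) is at least $at_k>0$. For $k<l$, it is at least $at_k-(a+b)t_l\ge0$. Lemma 2 completes the proof. ∎
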